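# An Exact Width–Quality Law for Beam Search on Random Diverse Selection Instances, with Matching Bounds for Small-Depth Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search is used in diverse plan selection to exchange computation for better subsets, but its known guarantees do not depend on the beam width. We determine this exchange for the objective that adds total quality to total pairwise distance. We assume that qualities and distances are independent random variables from a regular class that includes Gaussian and uniform laws, and that $k=n^{o(1)}$ of $n$ plans are selected. For every width $m=n^{\Omega(k)}$, we find the score of beam search, measured from the mean, up to a factor $1+o(1)$. We then prove unconditionally that no small-depth circuit of size $m\ge n$ does asymptotically better. Constant-depth circuits larger by a factor $n^{2+\varepsilon k}$ reach a $1-\varepsilon$ fraction of the same score. For the Gaussian heaviest $k$-subgraph problem with $k\to\infty$, this gives the whole curve of approximation ratio against small-depth circuit size in closed form. It rises from $2\sqrt2/3$ at size $n^{o(k)}$ to $1$ at size $n^{k/4}$.

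## 1 Introduction

Many diverse planners first generate a large pool of plans and then select a few that are both good and different from one another (Katz and Sohrabi 2020). Zhong, Shati, and Cohen (2024) treat the selection as a bi-criteria problem and solve it by beam search. In their experiments, wider beams give better subsets. Their guarantees, however, are the same at every width, and they ask whether tighter bounds can be proved.

Two questions lie behind this. What does a beam of width $m$ achieve? Could the same computation, organized differently, achieve more? We study both for the sum objective on random pools. Without the quality term this is the heaviest $k$-subgraph problem, the symmetric form of the large average submatrix problem. Our contributions are as follows.

- We determine the asymptotic score of unmodified beam search for all $3\le k\le n^{o(1)}$ and $m=n^{\Omega(k)}$, when qualities and distances are independent and regular (Theorem 1).
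- In the same setting, we show that the same formula bounds every small-depth circuit of size $m\ge n$, even one that evaluates subsets adaptively (Theorem 2). Constant-depth circuits nearly attain the bound (Theorem 3).
- For Gaussian distances, no quality term and growing $k$, we obtain the exact size exponent that small-depth circuits need for each ratio between $2\sqrt2/3$ and $1$ (Corollary 1).

## 2 Background

### 2.1 Bi-Criteria Selection and Beam Search

The pool is $[n]=\{1,\dots,n\}$. Plan $v$ has quality $Y_v$, and plans $u,v$ are at distance $X_{uv}$. We seek a $k$-set maximizing

$$f(S)=\sum_{v\in S}Y_v+\sum_{\{u,v\}\subseteq S}X_{uv}.$$

This is the objective $\alpha g_{sum}+\beta h_{sum}$ of Zhong, Shati, and Cohen (2024), with the weights absorbed into $Y$ and $X$.

**Algorithm 1: Beam search of width $m$**

1. Let $B_2$ consist of the $m$ best pairs.
2. For $t=3,\dots,k$, let $B_t$ consist of the $m$ best distinct sets $S\cup\{v\}$ with $S\in B_{t-1}$ and $v\notin S$.
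3. Return the best set in $B_k$.

A step with fewer than $m$ candidates keeps all of them.

### 2.2 Search on Random Instances

For $k\times k$ submatrices of a Gaussian matrix, Gamarnik and Li (2018) showed that an incremental greedy method reaches $2\sqrt2/3$ of the optimum. Bhamidi, Gamarnik, and Gong (2025) showed that this ratio is optimal for online algorithms. These results locate a threshold, but do not give the cost of exceeding it.

Legrand and Maillard (2024) analyzed beam search in the continuous random energy model, where the search space is a tree with independent branches. In our problem, subsets in different branches share distances. Our step-dependent exponential tilts follow the practice for branching random walks (Fang and Zeitouni 2012).

### 2.3 Small-Depth Lower Bounds

Rossman (2008) proved that, for fixed $k$, constant-depth circuits need size $\omega(n^{k/4})$ to detect $k$-cliques. Li, Razborov, and Rossman (2017) extended his average-case method to other fixed patterns. Gamarnik, Jagannath, and Wein (2021) showed that polynomial-size circuits of small depth cannot find near ground states of certain spin glasses.

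We use Rossman's central idea: at the first gate that is sensitive to a large set, that set is a union of two small ones. We turn this idea into a bound on the distribution of the selected weights, valid for all $k=n^{o(1)}$, and apply it at many set sizes simultaneously.

## 3 A Framework for the Computation–Quality Trade-Off

Throughout, $n\to\infty$, $3\le k\le n^{o(1)}$ and $L=\ln n$. "With high probability" (whp) means with probability $1-o(1)$.

### 3.1 Random Pools

All qualities and distances are independent. The $X_{uv}$ share one law and the $Y_v$ share another. We subtract the means, which does not affect Algorithm 1. Thus $f(S)$ measures the advantage of $S$ over an average subset.

For a variable $X$, put $\psi_X(\theta)=\ln\mathbb E e^{\theta X}$ and $I_X(\theta)=\theta\psi_X'(\theta)-\psi_X(\theta)$. Call $X$ *regular* if it has mean zero and no atoms, $\psi_X$ is finite everywhere, and

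$$\theta I_X'(\theta)\le C\,I_X(\theta)\qquad\text{for all }\theta>0.$$

We assume that $X$ is regular and that $Y$ is regular or identically zero. The laws may depend on $n$, but $C$ is fixed. As $\theta\to\infty$, $\psi_X'(\theta)$ tends to the top of the support, and $I_X(\theta)\to\infty$ because there is no atom there.

Regularity is invariant under scaling. It holds for Gaussians with $C=2$. It also holds for uniform laws, where $\theta I'/I$ tends to $2$ at zero and to $0$ at infinity. For example, the raw distances may be uniform on $[1/2,1]$, in which case they form a metric.

### 3.2 The Trade-Off Function

For a sequence of distinct plans, let $Z_i$ be the increase in $f$ when the $i$-th plan is added. For a fixed sequence the $Z_i$ are independent. Define

$$\psi_i=\psi_Y+(i-1)\psi_X,\qquad y_i=\psi_i',\qquad c_i=I_Y+(i-1)I_X.$$

The event $Z_i\ge y_i(\theta)$ has probability roughly $e^{-c_i(\theta)}$, so we call $y_i$ the *gain* and $c_i$ the *cost*.

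Given $\gamma>0$, put $\gamma_0=0$ and $\gamma_j=\gamma$ for $j\ge2$. Let $V(L,\gamma)$ be the maximum of $\sum_i y_i(\theta_i)$ over *profiles* $\theta\in[0,\infty)^k$ satisfying

$$\sum_{i>j}c_i(\theta_i)\le (k-j)L+\gamma_j\qquad(j=0,2,3,\dots,k-1).\tag{1}$$

The optimal profile saves a budget $\gamma$ in its first steps, pays exactly $L$ in each middle step, and spends the savings at the end. To state this, write

$$\mathrm{save}(\theta)=2L-c_1(\theta)-c_2(\theta)+\sum_{i\ge3}(L-c_i(\theta))^+,\qquad \mathrm{spend}(\theta)=\sum_{i\ge3}(c_i(\theta)-L)^+.$$

Let $\bar\theta$ solve $\sum_ic_i(\bar\theta)=kL$, and put $\bar\gamma=\mathrm{save}(\bar\theta)=\mathrm{spend}(\bar\theta)\le kL$.

**Proposition 1.** *If $\gamma\ge\bar\gamma$, the constant profile $\theta_i^*=\bar\theta$ is optimal. Otherwise choose $a<b$ with $\mathrm{spend}(a)=\mathrm{save}(b)=\gamma$. An optimal profile then has $\theta_1^*=\theta_2^*=b$, while for $i\ge3$, $\theta_i^*$ is the root of $c_i(\theta)=L$ clipped to $[a,b]$. Moreover, $V(\lambda L,\lambda\gamma)\le\lambda V(L,\gamma)$ for $\lambda\ge1$.*

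### 3.3 Selection Circuits

A *selection circuit* has NOT gates, AND and OR gates of unbounded fan-in, and *evaluation gates*. An evaluation gate reads at most $w$ bits, which determine a list of at most $w$ plans. It outputs an arbitrary measurable Boolean function of those bits and of the qualities and distances within the list. It can, for example, test the score of a subset chosen by earlier gates.

The circuit outputs the names of $k$ plans in binary. An invalid output scores $-\infty$. The *size* is the number of gates plus wires.

We take $w\ge k\lceil\log_2n\rceil$, and say that a circuit of depth $d$ has *small depth* if $w^d=n^{o(1)}$. This includes ordinary constant-depth circuits over any binary encoding of the individual qualities and distances. For polylogarithmic $w$, it allows depth $o(\log n/\log\log n)$.

## 4 Tight Guarantees

All proofs appear in the Appendix.

### 4.1 The Score of Beam Search

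The analysis rests on the fact that any affordable nonincreasing profile is followed by many subsets.

**Lemma 1.** *Fix $\kappa\in(0,1)$ and let $n$ be large. Let $t\le k$ and $\theta_1\ge\dots\ge\theta_t\ge0$ satisfy $\sum_{i\le r}c_i(\theta_i)\le(1-\kappa)rL$ for all $r\le t$. With probability at least $1-\exp(-n^{\kappa/5})$, at least*

$$\exp\Big((1-\kappa)tL-\sum_{i\le t}c_i(\theta_i)\Big)$$

*sets of size $t$ have an ordering with $Z_i\ge y_i(\theta_i)$ for all $i$.*

**Theorem 1.** *Fix $\mu,\varepsilon>0$ and let $m\ge n^{\mu k}$. On a random pool, the output $S$ of Algorithm 1 satisfies whp*

$$(1-\varepsilon)V(L,\ln m)\le f(S)\le(1+\varepsilon)V(L,\ln m).$$

At $m=n^k$ nothing is pruned, so the optimum is $(1+o(1))V(L,\bar\gamma)$. If $Y\equiv0$, then $\bar\gamma=L\lfloor k^2/4\rfloor/(k-1)$ for every regular law. For $k=5$, for instance, width $n^{3/2}$ is already asymptotically optimal.

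### 4.2 Matching Bounds for Circuits

The *data* of an ordered $k$-tuple of plans is the vector $x$ of its qualities and distances, indexed by the singletons and pairs of $[k]$. Let $\nu$ be the law of the data of a fixed tuple. For $A\subseteq[k]$, let $K(A)$ be the set of singletons and pairs inside $A$.

A *$j$-frame* is a set $H=K(A_1)\cup K(A_2)$ with $|A_1|,|A_2|\le j\le|A_1\cup A_2|$. Write $v(H)=|A_1\cup A_2|$. The next lemma limits how much a circuit can bias the data of its output outside a frame.

**Lemma 2.** *Consider a small-depth circuit of size at most $s\le n^k$. Let $\rho$ be the density, with respect to $\nu$, of the data of its valid outputs. For each $2\le j<k$ there are functions $\rho_H\ge0$, one for each $j$-frame, such that $\rho_H$ depends only on the coordinates in $H$, and*

$$\rho\le\sum_H\rho_H,\qquad\int\rho_H\,d\nu\le s\,n^{k-v(H)+o(k)}.$$

**Theorem 2.** *Fix $\varepsilon>0$ and let $s\ge n$. On a random pool, a small-depth circuit of size at most $s$ scores more than $(1+\varepsilon)V(L,\ln s)$ with probability at most $n^{-\varepsilon k/4+o(k)}$.*

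By averaging, the same holds for randomized circuits. Algorithm 1 sorts, and we do not claim that it has small depth. The class nevertheless contains circuits that match it.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $2\le m\le n^k$. There is a selection circuit with $w=k\lceil\log_2n\rceil$, depth $O(1/\varepsilon)$ and size at most $m\,n^{2+\varepsilon k}$ that scores at least $(1-\varepsilon)V(L,\ln m)$ whp on a random pool.*

### 4.3 The Gaussian Curve

For $0\le\mu\le1/4$, put $\sigma=1+\mu-\sqrt{\mu^2+2\mu}$ and

$$R(\mu)=\frac1{\sqrt{2\sigma}}+\frac{\sqrt2}{6}\Big(\sigma^{3/2}-(2\mu)^{3/2}\Big).$$

**Corollary 1.** *Let $X$ be Gaussian, $Y\equiv0$, $k\to\infty$ and $k=n^{o(1)}$. Fix $0<\mu<1/4$ and $\varepsilon>0$. Each of the following holds whp.*

1. *Beam search of width $\lceil n^{\mu k}\rceil$ reaches $R(\mu)+o(1)$ times the optimum.*
2. *Some constant-depth circuit of size $n^{(\mu+\varepsilon)k}$ reaches $R(\mu)$ times the optimum.*
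3. *Any given small-depth circuit of size $n^{(\mu-\varepsilon)k}$ fails to do so.*

| $\mu$ | 0 | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 |
|---|---|---|---|---|---|---|---|
| $R(\mu)$ | 0.943 | 0.949 | 0.967 | 0.983 | 0.993 | 0.998 | 1 |

Table 1: The limiting Gaussian ratio at width or size $n^{\mu k}$.

## 5 Discussions and Future Work

The two ends of Table 1 agree with constants known from related problems: the greedy ratio of Gamarnik and Li, and Rossman's exponent $k/4$. One curve joins them, and beam search follows it without knowing the distribution.

Several restrictions remain.

- Distances between real plans are correlated, and our proofs use independence.
- We do not treat the criteria $h_{min}$ and $g_{min}$.
- Theorem 1 does not cover widths $n^{o(k)}$.
- For fixed $k$, the sizes in Theorems 2 and 3 differ by a factor of about $n^2$.
- Theorem 2 says nothing about algorithms of large depth.

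## 6 Conclusion

On random pools with independent regular weights, one explicit function gives the score of beam search at every width $n^{\Omega(k)}$. The same function bounds all small-depth circuits of that size, for sizes at least $n$. As $k$ grows, no such circuit improves on the exponent of beam search at any level of quality between greedy and optimal.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Call a profile *saturated* if $\theta_1=\theta_2\ge\dots\ge\theta_k>0$ and the reverse of (1) holds at $j=0$ and at every $j$ with $\theta_j>\theta_{j+1}$. We first show that a saturated profile has total gain at least $V$.

Convexity of $\psi_i$ gives $y_i(\theta)-y_i(\theta')\ge(c_i(\theta)-c_i(\theta'))/\theta$. Put $\lambda_0=1/\theta_1$ and $\lambda_j=1/\theta_{j+1}-1/\theta_j\ge0$. For every feasible $\theta'$,

$$\sum_i\big(y_i(\theta_i)-y_i(\theta_i')\big)\ge\sum_j\lambda_j\sum_{i>j}\big(c_i(\theta_i)-c_i(\theta_i')\big)\ge0.$$

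If $\gamma\ge\bar\gamma$, the constant profile is feasible and saturated, hence optimal.

Otherwise, write $c_i^*=c_i(\theta_i^*)$. The roots of $c_i=L$ decrease strictly with $i$. So there are indices $2\le j^-\le j^+<k$ such that:

- for $i\le j^-$, we have $\theta_i^*=b$ and $\sum_{i\le j^-}(L-c_i^*)=\gamma$, with $c_i^*\le L$ when $i\ge3$;
- for $j^-<i\le j^+$, we have $a<\theta_i^*<b$ and $c_i^*=L$;
- for $i>j^+$, we have $\theta_i^*=a$, $c_i^*\ge L$ and $\sum_{i>j^+}(c_i^*-L)=\gamma$.

Thus (1) holds, with equality at $j=0$ and for $j^-\le j\le j^+$. The profile is feasible and saturated.

Since $dy_i/dc_i=1/\theta$, each gain is a concave function of its cost and vanishes at cost zero. Dividing all costs by $\lambda$ proves the scaling inequality. ∎

We record three facts, valid in both cases:

$$\sum_{i\le r}c_i^*\le rL\ \ (r\le k),\qquad\sum_i(L-c_i^*)^+\le\gamma+L,\qquad kL/\theta_k^*\le2V.\tag{2}$$

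Indeed, $0\le\mathrm{save}(\theta_1^*)\le\gamma$ forces $c_1^*+c_2^*\le2L$, and $c_1^*\le c_2^*$. The numbers $c_1^*+c_2^*-2L,\ c_3^*-L,\dots,c_k^*-L$ are first nonpositive, then nonnegative, and sum to zero. This gives the first two facts. For the third,

$$V\ge\sum_iy_i(\theta_k^*)\ge\tfrac k2\,y_k(\theta_k^*)\ge\tfrac k2\,c_k^*/\theta_k^*,\qquad\text{and } c_k^*\ge L.$$

### A.2 Two Tilting Estimates

Let $Z$ be a sum of independent regular variables, with $\psi=\psi_Z$ and $c=I_Z$. Regularity gives $c((1+\eta)\theta)\le(1+\eta)^Cc(\theta)$. Integrating $(\psi(u)/u)'=c(u)/u^2$ from $\theta$ to $(1+\eta)\theta$ gives

$$\ln\mathbb E\,e^{(1+\eta)(\theta Z-\psi(\theta))}\le\eta\,c((1+\eta)\theta)\le\eta(1+\eta)^Cc(\theta).\tag{3}$$

Next, if $c(\theta)\le2L$, then

$$e^{-c(\theta)-O(\sqrt L)}\le\Pr[Z\ge\psi'(\theta)]\le e^{-c(\theta)}.\tag{4}$$

The upper bound is Chernoff's. For the lower bound, take $\eta=L^{-1/2}$, choose $\theta'$ with $c(\theta')=c(\theta)+2/\eta$, and put $\theta''=(1+\eta)\theta'$. Consider the tilted law with density $e^{\theta''Z-\psi(\theta'')}$. Under it, Chernoff's bound shows that $Z<\psi'(\theta)$ has probability at most

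$$\exp\Big(-\int_\theta^{\theta''}(\theta''-u)\psi''(u)\,du\Big)\le\exp\Big(-\eta\int_\theta^{\theta'}u\psi''(u)\,du\Big)=e^{-2}.$$

By (3) and Markov's inequality, the logarithm of the density exceeds $(1+\eta)^Cc(\theta'')+2/\eta=c(\theta)+O(\sqrt L)$ with tilted probability at most $e^{-2}$. Undoing the tilt outside these two events proves (4).

### A.3 Proof of Lemma 1

Write $c_i=c_i(\theta_i)$. Since $\sum_{i\le r}c_i\ge\sum_{i\le r}c_i(\theta_r)\ge rc_r/2$, every $c_r$ is at most $2L$. So (4) applies to each $Z_r$, trivially if $Z_r\equiv0$.

Form $\lceil n^{\kappa/4}\rceil$ disjoint groups of plans, each consisting of $t$ classes of $N=n^{1-\kappa/4-o(1)}$ plans. Fix a group, and consider the tuples whose $i$-th plan lies in class $i$. For one tuple, let $E$ be the event that $Z_i\ge y_i(\theta_i)$ for all $i$, and let $p=\Pr[E]$.

For a coordinate $e$, let $\psi_e$ and $I_e$ belong to its law, and put $\theta_e=\theta_{\max e}$. For $A\subseteq[t]$ of size $u$, define

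$$\ell_A=\sum_{e\in K(A)}\big(\theta_ex_e-\psi_e(\theta_e)\big).$$

Condition on the coordinates in $K(A)$. This does not affect $Z_i$ for $i\notin A$. For $i\in A$, apply Chernoff's bound to the remaining summands of $Z_i$, and then (4). This gives

$$\Pr[E\mid x_{K(A)}]\le p\,\exp\big(\ell_A+O(u\sqrt L)\big).\tag{5}$$

Call the tuple *good* if $E$ holds and $\ell_A\le(1-\kappa/2)|A|L$ for all $A$. The $r$-th element of $A$ has tilt at most $\theta_r$, so

$$\sum_{e\in K(A)}I_e(\theta_e)\le\sum_{r\le u}c_r\le(1-\kappa)uL.$$

Fix $\eta>0$ with $(1+\eta)^C(1-\kappa)\le1-3\kappa/4$. By (5) and (3),

$$\Pr[\ell_A>(1-\kappa/2)uL\mid E]\le e^{O(u\sqrt L)-\eta(1-\kappa/2)uL}\,\mathbb Ee^{(1+\eta)\ell_A}\le n^{-\eta\kappa u/5}.$$

There are at most $k^u$ sets of size $u$, so the sum over nonempty $A$ is $o(1)$. The number $W$ of good tuples therefore has $\mathbb EW\ge N^tp/2$.

By (5), two tuples that agree exactly on $A$ are both good with probability at most $p^2n^{(1-\kappa/2+o(1))u}\le p^2(N/k)^u$. Hence

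$$\mathbb EW^2\le\sum_AN^{2t-|A|}p^2(N/k)^{|A|}\le e\,N^{2t}p^2.$$

By the Paley–Zygmund inequality, $W\ge N^tp/4$ with probability at least $1/(16e)$. By (4), $N^tp/4$ exceeds the required count. The groups are independent, so all of them fail with probability at most $\exp(-n^{\kappa/5})$. ∎

### A.4 Proof of Theorem 1

Assume $\mu\le1$, put $\gamma=\ln m$, and fix $0<\kappa<\mu/6$. Let $m_t=m$ for $t<k$, and let $m_k=1$.

**The profile of a run.** Put $\tau_1=-\infty$. For $2\le t<k$, let $\tau_t$ be the lowest score in $B_t$ if $|B_t|=m$, and $-\infty$ otherwise. Let $\tau_k$ be the score of the output.

We build a profile in constant pieces, writing $P_t=\sum_{i\le t}y_i(\theta_i)$. Suppose it is defined up to index $r$, starting with $r=0$. Take the least $\theta\ge0$ whose use at all later indices gives $P_t\ge\tau_t$ for every $t>r$.

- If $\theta>0$, end the piece at the last $t$ where equality holds.
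- If $\theta=0$, end it at $k$.

The first value is almost surely finite, since no score equals the top of its range. Each value remains sufficient for the next piece. Hence $\theta_1=\theta_2\ge\dots\ge\theta_k$, and $P_t\ge\tau_t$ for all $t$. Equality holds at the end of each piece with positive tilt, and such an end $t<k$ has $|B_t|=m$.

Define $\Phi_t=\sum_{i\le t}(L-c_i(\theta_i))$. This function is concave on each piece.

**Two events.** Let $\Gamma$ be the grid of tilts with $c_k(\theta)\in\{0,1,\dots,\lceil2k^2L\rceil\}$. Between adjacent grid points, each $c_i$ changes by at most $1$. There are $n^{o(k)}$ grid sequences of length at most $k$. By union bounds, both of the following hold whp.

- The conclusion of Lemma 1 holds for every grid sequence that meets its hypothesis.
- For every grid sequence $\phi_1,\dots,\phi_t$, the sum of $\exp\sum_i(\phi_iZ_i-\psi_i(\phi_i))$ over all ordered $t$-tuples is at most $n^{t+\kappa k}$. This is Markov's inequality, since each term has mean one.

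**Lower bounds on $\Phi$.** Let $t$ end a piece with positive tilt, and round $\theta$ down to a grid sequence $\phi$. There are $m_t$ tuples whose prefix scores are at least $\tau_r$ for all $r\le t$, namely the members of $B_t$, or the output if $t=k$.

At each end $r\le t$ of a piece, $\tau_r=P_r\ge\sum_{i\le r}y_i(\phi_i)$. The sequence $\phi$ decreases only at such ends. Summation by parts therefore gives $\sum_{i\le t}\phi_iZ_i\ge\sum_{i\le t}\phi_iy_i(\phi_i)$ for these tuples. By the second event,

$$m_t\exp\sum_{i\le t}c_i(\phi_i)\le n^{t+\kappa k}.$$

In particular, $\theta_1$ lies below the top of the grid, where $c_2\ge c_k/(k-1)>2kL$. Rounding thus changes each cost by at most $1$, and

$$\Phi_t\ge\ln m_t-2\kappa kL\quad\text{at each end of a piece with positive tilt}.\tag{6}$$

**Upper bounds on $\Phi$.** We claim that

$$\Phi_t\le\ln m_t+3\kappa kL\qquad(2\le t\le k).\tag{7}$$

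Suppose this fails at $t$. Then $\Phi$ exceeds $3\kappa kL$ at $t$ and, by (6), at every earlier end of a piece. Concavity and $\Phi_0=0$ give $\Phi_r\ge3\kappa rL$ for all $r\le t$.

Round $\theta$ strictly up to the grid. Lemma 1 applies and yields at least $\exp(\Phi_t-\kappa tL-t)>m_t$ sets. Their prefix scores strictly exceed $P_r\ge\tau_r$ for $2\le r\le t$. By induction on $r$, all these prefixes are candidates in Algorithm 1, and those with $r<k$ are kept. For $t<k$ this contradicts $|B_t|\le m$. For $t=k$ it contradicts the definition of $\tau_k$.

**The final score.** If the last piece had tilt zero, (6) would give $\Phi_k\ge\min(kL,\gamma-2\kappa kL)$, contrary to (7). So $\theta_k>0$ and $P_k=\tau_k$.

Now $\sum_{i>j}c_i(\theta_i)=(k-j)L+\Phi_j-\Phi_k$. Put $\delta=6\kappa/\mu$. By (6) and (7), the profile is feasible for $((1+\delta)L,(1+\delta)\gamma)$ and saturated for $((1-\delta)L,(1-\delta)\gamma)$. Section A.1 gives

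$$(1-\delta)V(L,\gamma)\le\tau_k\le(1+\delta)V(L,\gamma).$$

Choosing $\kappa$ small completes the proof. ∎

### A.5 Proof of Lemma 2

We use the switching lemma (Håstad 1986; O'Donnell 2014, Chapter 4). Suppose each variable is independently left free with probability $q$ and otherwise fixed uniformly. Then a DNF or CNF of width $W$ has decision-tree depth at least $D$ after the restriction with probability at most $(5qW)^D$.

**Twin plans.** Draw a random pool on the $2n$ plans $(v,0),(v,1)$. For $z\in\{0,1\}^n$, let $G_z$ be the pool formed by the plans $(v,z_v)$. Each $G_z$ has the original law. For an ordered tuple $Q$, let $x^Q$ be the data of the plans $(v,1)$ with $v\in Q$. Then

$$\rho(x)=\sum_Q\Pr[\text{the circuit outputs }Q\text{ on }G_{\mathbf 1_Q}\mid x^Q=x].$$

For a fixed twin pool, we write the computation as a sequence of $O(sw)$ finite-valued functions of $z$, called *nodes*. Each node is one of the following:

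- a constant;
- a *merge* $\varphi(h_1,h_2)$ of earlier nodes, where $\varphi$ may depend on the twin pool;
- a *lookup* $(h_1,z_v)$, where $v$ is determined by the value of an earlier node $h_1$.

An AND or OR gate becomes a chain of partial ANDs or ORs. An evaluation gate collects its input bits by merges, looks up $z_v$ for each listed plan, and applies a final merge. At the end we collect the output bits and look up $z_v$ for the $k$ output plans. The value of every node at $z$ is determined by $z$ and $G_z$.

**Monomials.** Let $M(h)$ be the family of sets $U\subseteq[n]$ such that $\prod_{v\in U}z_v$ occurs in the multilinear expansion of some indicator $\mathbf 1[h=\xi]$. The coefficient is

$$\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,\mathbf 1[h(\mathbf 1_{U'})=\xi].$$

So the event $U\in M(h)$ involves the plan $(v,1)$ only if $v\in U$.

Multiplying indicators shows that each monomial of a merge is the union of a monomial of $h_1$ and a monomial of $h_2$. Each monomial of a lookup is a monomial of $h_1$ with at most one element added.

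Suppose the circuit outputs $Q$ on $G_{\mathbf 1_Q}$. The last node has the indicator $\mathbf 1[\text{output}=Q]\prod_{v\in Q}z_v$, in which the monomial $Q$ has coefficient one. Take the first node with a monomial of size greater than $j$ inside $Q$.

- If it is a merge, that monomial is $U_1\cup U_2$ with $U_i\in M(h_i)$ and $|U_i|\le j$.
- If it is a lookup, $h_1$ has a monomial $U_1\subseteq Q$ of size exactly $j$. Put $h_2=h_1$ and $U_2=U_1$.

In both cases the positions $A_1,A_2$ of $U_1,U_2$ in $Q$ define a $j$-frame. The pair $(h_1,h_2)$ comes from a fixed list of $O(sw)$ pairs. Let $\rho_H(x)$ be the sum of

$$\Pr[\,Q(A_1)\in M(h_1),\ Q(A_2)\in M(h_2)\mid x^Q=x\,]$$

over all $Q$, all listed pairs, and all $(A_1,A_2)$ that define $H$. Then $\rho\le\sum_H\rho_H$, and $\rho_H$ depends only on the coordinates in $H$.

For a listed pair, let $\Xi$ count the pairs $(U_1,U_2)\in M(h_1)\times M(h_2)$ with $|U_1\cup U_2|\le k$. Each such pair arises from at most $4^kk!\,n^{k-v(H)}$ choices of $(Q,A_1,A_2)$. It remains to show that $\mathbb E\,\Xi\le n^{o(k)}$.

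**Counting monomials.** A node with a decision tree of depth $W$ has at most $(2W+1)^k$ monomials of size at most $k$. Indeed, each monomial $U$ comes from a path that queries all of $U$ and receives the answer $1$ only inside $U$. The positions of $U$ on the path, with the answers there, determine $U$.

Swapping the twins at the positions of a uniform $\zeta\in\{0,1\}^n$ preserves the law of the twin pool. Up to renaming values, it replaces each node by $z\mapsto h(z\oplus\zeta)$. We may therefore compute $\mathbb E\,\Xi$ for these shifted nodes.

Put $D=10k\lceil\log_2n\rceil$, $W=2wD$ and $q=(10W)^{-d}$. Let $F\subseteq[n]$ contain each element independently with probability $q$. Setting $z=0$ outside $F$ preserves the monomials inside $F$. For the unshifted nodes, it is a standard random restriction.

Apply this restriction in $d$ stages of rate $1/(10W)$. If the gates below a layer have decision trees of depth $D$, each gate of that layer is a DNF or CNF of width at most $W$. So is each partial AND or OR. The next stage reduces each of them to depth $D$, except with probability $2^{-D}$. The remaining nodes read at most $w$ gates and $w$ variables.

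Thus all nodes end with depth at most $W$, except with probability $O(sw)2^{-D}$. A pair counted by $\Xi$ lies inside $F$ with probability at least $q^k$, so

$$q^k\,\mathbb E\,\Xi\le(2W+1)^{2k}+(n+1)^{2k}\,O(sw)\,2^{-D}.$$

The last term is $o(1)$, and $W\le20w^2$. Hence $\mathbb E\,\Xi\le w^{O(dk)}=n^{o(k)}$. ∎

### A.6 Proof of Theorem 2

Put $\gamma=\ln s\ge L$ and $\eta=\varepsilon/4$. Let $\theta^*$ be the optimal profile.

**Choosing the set sizes.** If $\gamma\ge\bar\gamma$, put $r=0$. Otherwise $s\le n^k$, and we take

$$j^-=j_1<\dots<j_r=j^+,\qquad j_{l+1}=\min\big(j^+,\lfloor(1+\eta)j_l\rfloor+1\big).$$

In both cases $r=O(\log k)$. Put $j_0=0$ and $j_{r+1}=k$. For $1\le l\le r$ we have $c^*_{j_l}\le L$. When $j_l=2$, this follows from $c_1^*+c_2^*=2L-\gamma$.

For $0\le l\le r$, put $t_l=1/\theta^*_{j_{l+1}}$. Let $\lambda_0=t_0$ and $\lambda_l=t_l-t_{l-1}>0$. Define the coarser profile $\theta_i=1/t_l$ for $j_l<i\le j_{l+1}$.

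This profile equals $\theta^*$ on the first and last blocks. On the other blocks, $\theta_i\le\theta_i^*$ and $c_i(\theta_i)\ge L(i-1)/(j_{l+1}-1)\ge L/(1+\eta)$. Hence

$$0\le c_i^*-c_i(\theta_i)\le\eta L\qquad\text{for all }i.\tag{8}$$

**Applying Lemma 2.** Let $x$ be the data of a valid output. For $l\ge1$, let $H_l$ be a $j_l$-frame maximizing $\rho_H(x)$, so that $\rho(x)\le4^k\rho_{H_l}(x)$. Put $H_0=\emptyset$ and $\rho_{H_0}=n^k\ge\rho$. Write $v_l=v(H_l)$, with $v_0=0$. For each coordinate $e$, define

$$T_e=\sum_{l:\,e\notin H_l}\lambda_l,\qquad\ell_e=x_e/T_e-\psi_e(1/T_e).$$

For a fixed sequence of frames, independence under $\nu$ gives

$$\int\rho_{H_l}\exp\Big(\sum_{e\notin H_l}\ell_e\Big)d\nu=\int\rho_{H_l}\,d\nu.$$

There are at most $4^{kr}=n^{o(k)}$ sequences of frames. By Markov's inequality and a union bound, except with probability $n^{-\eta k+o(k)}$,

$$\sum_{e\notin H_l}\ell_e\le\gamma_{j_l}+(k-v_l)L+\eta kL\qquad(0\le l\le r).\tag{9}$$

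**Combining the inequalities.** The function $F_e(T)=T\psi_e(1/T)$ is convex, with derivative $-I_e(1/T)$. Since $x_e=T_e\ell_e+F_e(T_e)$, the score is

$$f=\sum_l\lambda_l\sum_{e\notin H_l}\ell_e+\sum_eF_e(T_e).$$

For $l\ge1$, put $\Delta_{e,l}=F_e(t_{l-1})-F_e(t_l)$, which lies in $[0,\lambda_lI_e(\theta^*_{j_l})]$. Build $T_e$ by adding its terms in order. The term $\lambda_l$ is added to a value at most $t_{l-1}$, so convexity gives

$$F_e(T_e)\le F_e(t_0)-\sum_{l\ge1:\,e\notin H_l}\Delta_{e,l}.$$

Together with (9), this yields

$$f\le\eta kLt_r+\lambda_0kL+\sum_eF_e(t_0)+\sum_{l\ge1}\Big[\lambda_l\big(\gamma+(k-v_l)L\big)-\sum_{e\notin H_l}\Delta_{e,l}\Big].\tag{10}$$

Fix $l\ge1$ and put $j=j_l$. The frame $H_l$ has $v_l$ singletons and at most $\binom j2+(v_l-j)(j-1)$ pairs. To see this, list $A_1$ first. The $i$-th element then forms pairs with at most $\min(i-1,j-1)$ earlier ones. Therefore

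$$\sum_{e\in H_l}\Delta_{e,l}-\sum_{e\in K([j])}\Delta_{e,l}\le(v_l-j)\lambda_lc_j^*\le(v_l-j)\lambda_lL.$$

So replacing $H_l$ by $K([j_l])$, and $v_l$ by $j_l$, does not decrease the bracket in (10).

After these replacements the frames are nested, and the $F$ and $\Delta$ terms telescope to $\sum_i\psi_i(\theta_i)/\theta_i$. The profile $\theta^*$ satisfies (1) with equality at every $j_l$, so the $\lambda$ terms sum to $\sum_ic_i^*/\theta_i$. By (8) and (2),

$$f\le\eta kLt_r+\sum_i\Big(y_i(\theta_i)+\frac{c_i^*-c_i(\theta_i)}{\theta_i}\Big)\le V+2\eta kLt_r\le(1+\varepsilon)V.\qquad∎$$

### A.7 Proof of Theorem 3

Put $\kappa=\varepsilon/3$, and let $\theta^*$ be optimal for $((1-\kappa)L,\ln m)$. Call a sequence of distinct plans *admissible* if $Z_i\ge y_i(\theta_i^*)$ at each position. An admissible $k$-sequence scores at least $(1-\kappa)V(L,\ln m)$. By (2) and Lemma 1, one exists whp.

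For a fixed sequence of length $i-1$, the number of plans that meet the $i$-th condition is binomial with mean at most $ne^{-c_i^*}$. By Chernoff's bound, whp this number is at most

$$N_i=6\max(ne^{-c_i^*},\,k\log_2n)$$

for all sequences simultaneously. By (2), $\prod_iN_i\le m\,n^{1+\kappa k+o(k)}$.

Split the positions into $O(1/\varepsilon)$ consecutive blocks of length at most $\lceil\kappa k\rceil$. One *run* treats the blocks in order. It tests every extension over the current block with an evaluation gate, and takes the first admissible one in a random order. It reaches a given admissible $k$-sequence with probability at least $1/\prod_iN_i$.

Perform $\lceil L\prod_iN_i\rceil$ independent runs in parallel and output the first success. Some run succeeds whp, and the random orders can be fixed by averaging.

The first success among $N$ candidates can be marked in constant depth with $O(N\log N)$ wires, using ORs of dyadic intervals. The depth is therefore $O(1/\varepsilon)$, and the size is at most $m\,n^{2+2\kappa k+o(k)}$. ∎

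### A.8 Proof of Corollary 1

Scale to unit variance, so that $c_i=(i-1)\theta^2/2$ and $y_i=(i-1)\theta$. At $\theta=\sqrt{2L/(uk)}$ with $0<u<1$, Riemann sums give

$$\frac{\mathrm{save}(\theta)}{kL}\to\frac u2,\qquad\frac{\mathrm{spend}(\theta)}{kL}\to\frac{(1-u)^2}{2u}.$$

These limits equal $\mu$ at $u=2\mu$ and $u=\sigma$, respectively. By Proposition 1,

$$\frac{V(L,\mu kL)}{k^{3/2}\sqrt L}\to\sqrt2\int_0^1\frac{u\,du}{\sqrt{\min(\max(u,2\mu),\sigma)}}=R(\mu).$$

The constant profile $\bar\theta=2\sqrt{L/(k-1)}$ shows that the optimum is $(1+o(1))k^{3/2}\sqrt L$. Finally, $R'(\mu)=(\sqrt\sigma-\sqrt{2\mu})/\sqrt2>0$ for $\mu<1/4$. The three claims follow from Theorems 1, 3 and 2, respectively. ∎

## References

Bhamidi, S.; Gamarnik, D.; and Gong, S. 2025. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv preprint.

Fang, M.; and Zeitouni, O. 2012. Branching random walks in time inhomogeneous environments. *Electronic Journal of Probability*, 17.

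Gamarnik, D.; Jagannath, A.; and Wein, A. S. 2021. Circuit lower bounds for the p-spin optimization problem. arXiv:2109.01342.

Gamarnik, D.; and Li, Q. 2018. Finding a large submatrix of a Gaussian random matrix. *Annals of Statistics*, 46(6A).

Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. In *STOC*.

Katz, M.; and Sohrabi, S. 2020. Reshaping diverse planning. In *AAAI*.

Legrand, A.; and Maillard, P. 2024. Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model. arXiv preprint.

Li, Y.; Razborov, A.; and Rossman, B. 2017. On the AC⁰ complexity of subgraph isomorphism. *SIAM Journal on Computing*, 46(3).

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Rossman, B. 2008. On the constant-depth complexity of k-clique. In *STOC*.

Zhong, S.; Shati, P.; and Cohen, E. 2024. Bi-criteria diverse plan selection via beam search approximation. In *SoCS*.
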